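\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{Inexact SQA Methods without Hessian Regularization:\\ Tight Global Complexity Bounds for Regularized Logistic Regression and Related Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic approximation (SQA) methods with a line search are standard solvers for $\ell_1$-regularized logistic regression. Error bound analyses show that they eventually converge superlinearly, but not how long this takes. We determine their worst-case complexity. The upper bounds hold for every non-negative quasi-self-concordant loss and every coercive convex regularizer. They allow inexact inner solves and need no error bound, Hessian regularization, or trust region. The governing parameter $R$ equals $1/\lambda$ for logistic regression with bounded features and penalty $\lambda\|x\|_1$. The answer depends sharply on the line search. With the classical Armijo test, the worst case is $e^{\Theta(R)}$ iterations, already with two features. With the slightly different test used in the \textsf{IRPN} method of Yue, Zhou, and So, $O(R^2\log(1/\epsilon))$ iterations suffice, and the exponent $2$ is exact. Adding a parameter-free test on a gap function lowers the bound to $O(R\log(R/\epsilon))$ and, for exact inner solves, retains quadratic convergence. This dependence on $R$ is optimal up to logarithmic factors: no choice of descent step sizes and Hessian regularization parameters guarantees fewer than $\Omega(R/\log R)$ iterations independently of the dimension.
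\end{abstract}

\section{Introduction}
Consider the convex problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\R^n}\{F(x):=f(x)+g(x)\},
\end{equation}
where $f$ is a smooth loss and $g$ is a regularizer. Our main example is $\ell_1$-regularized logistic regression,
\begin{equation}\label{eq:logreg}
F(x)=\frac1m\sum_{i=1}^m h(a_i^Tx+b_i)+\lambda\|x\|_1,\qquad h(t)=\log(1+e^t),\quad \|a_i\|_\infty\le1 .
\end{equation}
The labels are absorbed into the vectors $a_i$, and the $b_i$ are optional offsets. At an iterate $x^k$, a sequential quadratic approximation (SQA) method, or proximal Newton method, forms the models
\[
\ell_k(x)=f(x^k)+\nabla f(x^k)^T(x-x^k)+g(x),\qquad q_k(x)=\ell_k(x)+\tfrac12(x-x^k)^TH_k(x-x^k).
\]
It computes an approximate minimizer $\hat x^{k+1}$ of $q_k$ (the \emph{inner problem}) and searches along $d^k=\hat x^{k+1}-x^k$. The solvers \textsf{GLMNET}~\cite{FHT} and \textsf{newGLMNET}~\cite{YHL} are built on this model, with $H_k$ equal to the Hessian or to the Hessian plus a tiny multiple of the identity.

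When $n>m$, the Hessian is singular and the local theory of~\cite{LSS,BNO} does not apply. Yue, Zhou, and So~\cite{YZS} addressed this with the inexact regularized proximal Newton (\textsf{IRPN}) method. It uses $H_k=\nabla^2f(x^k)+\mu_kI$, with $\mu_k$ tied to a residual, and converges superlinearly under the Luo--Tseng error bound. Their result has been extended to H\"olderian error bounds~\cite{MYZZ,LW26}. These theorems take effect after an unspecified number of iterations. Moreover, the error bound constant of~\eqref{eq:logreg} is a Hoffman-type constant, which is not controlled by $\lambda$ and the size of the data. The global analyses in~\cite{ST,LW19} give rates of the kind known for first-order methods. This leaves a basic question: \emph{how many inner problems must an SQA method solve, and can Hessian regularization reduce that number?}

The best available answers use the quasi-self-concordance of the logistic loss~\cite{Bach,TLC}. Let $R$ bound the quantities $|a_i^Tx|$ on the initial level set. For~\eqref{eq:logreg} one may take $R=F(x^0)/\lambda$. Karimireddy, Stich, and Jaggi~\cite{KSJ} obtained $e^{O(R)}\log(1/\epsilon)$ iterations for damped Newton steps, and $O(R\log(1/\epsilon))$ iterations when a trust region is added to the inner problem. They also asked whether a line search could replace the trust region. Their negative answer rests on a smooth example in which one step with exact line search makes almost no progress. Doikov~\cite{Doikov} matched the trust region bound with a regularized Hessian. His analysis is Euclidean, which can cost a factor of $\sqrt n$ on~\eqref{eq:logreg}. In Euclidean geometry, accelerated schemes reduce the exponent of the radius to $2/3$~\cite{Carmon,Doikov}. For the plain line search method, we know of no linear rate that depends only on $R$ and is better than exponential in $R$.

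We show that a coercive $g$ globalizes the Newton step by itself, provided that the line search is chosen correctly. Two sufficient decrease tests are in common use:
\begin{align}
F(x^k)-F(x^k+\alpha d^k)&\ge\theta\alpha\big(\ell_k(x^k)-\ell_k(x^k+d^k)\big),\tag{A}\label{A}\\
F(x^k)-F(x^k+\alpha d^k)&\ge\theta\big(\ell_k(x^k)-\ell_k(x^k+\alpha d^k)\big).\tag{B}\label{B}
\end{align}
Test~\eqref{A} is the classical one~\cite{TY,YHL,LSS}. Test~\eqref{B} appears in~\cite{BNO} and is the one used by \textsf{IRPN}. The two coincide when $g$ is affine on the search segment. We also introduce a rule~(C), which adds to~\eqref{B} a test on a computable gap function. For $H_k=\nabla^2f(x^k)$, our results on~\eqref{eq:logreg} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll}
\hline
Rule & Iterations sufficient for error $\epsilon F(x^0)$ & Iterations necessary for error $F(x^0)/8$\\
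\hline
(A) & $O(Re^{2R}\log(1/\epsilon))$ & $e^{\Omega(R)}$\\
(B) & $O(R^2\log(1/\epsilon))$ & $\Omega(R^2/\log^4R)$\\
(C) & $O(R\log(R/\epsilon))$ & $\Omega(R/\log R)$\\
\hline
\end{tabular}
\end{center}

Our contributions are threefold. First, we prove the polynomial upper bounds for~(B) and~(C). They hold for inexact inner solves, general quasi-self-concordant losses, and arbitrary coercive regularizers. Individual step sizes can be very small, as in the example of~\cite{KSJ}, but we show that their \emph{average} is $\Omega(1/R)$. Second, we bound the time at which quadratic convergence begins under~(C), again without an error bound. Third, we prove the three lower bounds. The last of them holds for all descent step sizes in $[0,1]$ and all matrices $H_k=\nabla^2f(x^k)+\mu_kI$. Thus no tuning of the \textsf{IRPN} family improves on rule~(C) with $\mu_k=0$ by more than logarithmic factors in the dimension-free worst case.

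Section~\ref{sec:prelim} contains the assumptions and Section~\ref{sec:alg} the method. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\emph{Notation.} We write $F_0=F(x^0)$ and $\delta_k=F(x^k)-F^*$, and $x^*$ denotes an optimal solution. The Euclidean norm is $\|\cdot\|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the line search parameters $\beta$ and $\theta$.

\section{Preliminaries}\label{sec:prelim}
We make the following two assumptions.
\begin{ass}\label{ass:f}
The function $f:\R^n\to[0,\infty)$ is convex and $C^3$. There is a seminorm $\|\cdot\|_f$ such that
$|\nabla^3f(x)[u,u,v]|\le\|v\|_f\cdot u^T\nabla^2f(x)u$ for all $x,u,v$.
\end{ass}
\begin{ass}\label{ass:g}
The function $g:\R^n\to[0,\infty]$ is closed and convex, has bounded level sets, and satisfies $g(0)=0$.
\end{ass}
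Since $|h'''|\le h''$, the loss in~\eqref{eq:logreg} satisfies Assumption~\ref{ass:f} with $\|v\|_f=\max_i|a_i^Tv|$. Least squares, exponential, and multinomial logistic losses are also covered; see~\cite{Bach,Doikov}. Assumption~\ref{ass:g} covers all norms, the elastic net, and indicators of compact convex sets containing $0$. In particular, it covers the nuclear norm, for which the Luo--Tseng error bound can fail~\cite{ZS}.

\subsection{Quasi-Self-Concordance and the Parameter $R$}
The next estimates are standard; cf.~\cite[Lemmas 2.5 and 2.7]{Doikov}.
\begin{fact}\label{fact}
Let $H=\nabla^2f(x)$. For every $v$, we have $e^{-\|v\|_f}H\preceq\nabla^2f(x+v)\preceq e^{\|v\|_f}H$. If $\|v\|_f\le1$, then for every $w$,
\begin{gather}
\tfrac14v^THv\le f(x+v)-f(x)-\nabla f(x)^Tv\le\tfrac34v^THv,\label{eq:val}\\
\big|(\nabla f(x+v)-\nabla f(x)-Hv)^Tw\big|\le\|w\|_f\cdot v^THv.\label{eq:grad}
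\end{gather}
\end{fact}
\noindent The first claim is Gr\"onwall's inequality for $t\mapsto u^T\nabla^2f(x+tv)u$. The others follow from Taylor's formula, because $\int_0^1(1-t)e^{-t}dt=1/e$ and $\int_0^1(1-t)e^tdt=e-2$.

By Fact~\ref{fact}, all Hessians of $f$ have the same null space $\mathcal N$. On lines parallel to $\mathcal N$, the function $f$ is affine and non-negative, hence constant.

Fix $x^0\in{\rm dom}(g)$. We may assume $F_0>0$. Let
\[
\B=\{y: g(y)\le F_0\},\qquad R\ge\max\Big\{1,\ \max_{y\in\B}\|y\|_f\Big\}.
\]
The set $\B$ is compact and convex, and it contains the level set $\{F\le F_0\}$. For~\eqref{eq:logreg}, we can take $R=\max\{1,F_0/\lambda\}$. If $F_0<g(x)<\infty$, then $(F_0/g(x))x\in\B$ by convexity. Hence
\begin{equation}\label{eq:coercive}
\|x\|_f\le R\big(1+g(x)/F_0\big)\qquad\text{for all }x\in{\rm dom}(g).
\end{equation}

\subsection{Gap Functions}
From now on $H_k=\nabla^2f(x^k)$. Let $f_k$ be the quadratic part of the model, so that $q_k=f_k+g$. We measure optimality in the outer and inner problems by
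\[
G(x)=\max_{y\in\B}\{\nabla f(x)^T(x-y)+g(x)-g(y)\},\qquad
G_k(x)=\max_{y\in\B}\{\nabla f_k(x)^T(x-y)+g(x)-g(y)\}.
\]
Taking $y=x^*$ shows that $G(x)\ge F(x)-F^*$. These functions do not involve $\|\cdot\|_f$ or $R$. If $g$ is a norm with dual norm $g^\circ$, then
\[
G(x)=\nabla f(x)^Tx+g(x)+F_0\max\{0,\ g^\circ(\nabla f(x))-1\}.
\]

\section{The Inexact Proximal Newton Method}\label{sec:alg}
We study three variants of one method.

\medskip
\noindent\textbf{Algorithm 1.} Choose $x^0\in{\rm dom}(g)$, $\beta\in(0,1)$, $\theta\in(0,1/2)$, and one of the rules (A), (B), (C). For rule~(C), set $\Gamma_0=G(x^0)$. For $k=0,1,\ldots$, perform the following steps.
\begin{enumerate}
\item Find $\hat x^{k+1}$ such that
\begin{align}
&q_k(x^k)-q_k(\hat x^{k+1})\ge\tfrac12\big(q_k(x^k)-\textstyle\min_{\B}q_k\big)&&\text{for rules (A) and (B)},\label{eq:I1}\\
&q_k(\hat x^{k+1})\le q_k(x^k)\ \text{ and }\ G_k(\hat x^{k+1})\le\Gamma_k/2&&\text{for rule (C)}.\label{eq:I2}
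\end{align}
\item Set $d^k=\hat x^{k+1}-x^k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ that passes the chosen test, where
\begin{equation}
\text{\eqref{B} holds\quad and\quad}G(x^k+\alpha d^k)\le(1-\alpha/2)\Gamma_k\tag{C}\label{C}
\end{equation}
is the test for the third rule.
\item Set $x^{k+1}=x^k+\alpha_kd^k$. For rule~(C), set $\Gamma_{k+1}=(1-\alpha_k/2)\Gamma_k$.
\end{enumerate}

Searching along a Newton direction on a gap function is an idea of Marcotte and Dussault~\cite{MD} for monotone variational inequalities. We compare $G$ with the envelope $\Gamma_k$, and not with $G(x^k)$, in order to guarantee that unit steps are eventually accepted at degenerate solutions.

Condition~\eqref{eq:I2} permits regularization but does not require it. The minimizer of $q_k+\frac{\mu_k}2\|\cdot-x^k\|^2$ has $G_k\le\mu_k\,{\rm diam}(\B)^2/4$, so it satisfies~\eqref{eq:I2} whenever $\mu_k\,{\rm diam}(\B)^2\le2\Gamma_k$.

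The analysis uses the following quantities:
\begin{gather*}
\nu_k^2=(d^k)^TH_kd^k,\qquad\Lambda_k(\alpha)=\ell_k(x^k)-\ell_k(x^k+\alpha d^k),\qquad\Delta_k=\Lambda_k(1),\\
D_k(\alpha)=f(x^k+\alpha d^k)-f(x^k)-\alpha\nabla f(x^k)^Td^k.
\end{gather*}
We have $F(x^k)-F(x^k+\alpha d^k)=\Lambda_k(\alpha)-D_k(\alpha)$. Thus~\eqref{B} says that $D_k(\alpha)\le(1-\theta)\Lambda_k(\alpha)$. If $x^k\in\B$, then either inexactness condition gives $q_k(\hat x^{k+1})\le q_k(x^k)$. Together with the convexity of $\ell_k$, this yields
\begin{equation}\label{eq:basic}
\Delta_k\ge\nu_k^2/2,\qquad\Lambda_k(\alpha)\ge\alpha\Delta_k\quad(0\le\alpha\le1).
\end{equation}
In particular, \eqref{B} implies~\eqref{A}. By induction, $F(x^k)$ is non-increasing, $x^k\in\B$, and $G(x^k)\le\Gamma_k$ under rule~(C).

The next three lemmas show that the method is well defined.

\begin{lemma}\label{lem:inner}
The model $q_k$ has a minimizer. Every minimizer $\hat x^{k+1}$ satisfies~\eqref{eq:I1} and~\eqref{eq:I2}, as well as $G_k(\hat x^{k+1})\le0$ and $\Delta_k\ge\nu_k^2$.
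\end{lemma}
\begin{proof}
Since $\nabla f(x^k)$ is orthogonal to $\mathcal N$, the quadratic $f_k$ is bounded below. Hence $q_k$ is closed with bounded level sets, and it has a minimizer. At any minimizer, $-\nabla f_k(\hat x^{k+1})\in\partial g(\hat x^{k+1})$. Thus $\nabla f_k(\hat x^{k+1})^T(\hat x^{k+1}-y)+g(\hat x^{k+1})-g(y)\le0$ for all $y$. This gives $G_k(\hat x^{k+1})\le0$, and the choice $y=x^k$ gives $\Delta_k\ge\nu_k^2$. The two inexactness conditions follow.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\alpha\in[0,1]$, $\alpha\|d^k\|_f\le1$, and $x^k+\alpha d^k\in\B$, then
\[
G(x^k+\alpha d^k)\le(1-\alpha)G(x^k)+\alpha G_k(\hat x^{k+1})-\alpha(1-\alpha-2R\alpha)\nu_k^2.
\]
\end{lemma}
\begin{proof}
Fix $y\in\B$ and put $x_t=x^k+td^k$. The function $\psi(t)=\nabla f_k(x_t)^T(x_t-y)$ is quadratic with leading coefficient $\nu_k^2$. Hence
\[
\psi(\alpha)=(1-\alpha)\psi(0)+\alpha\psi(1)-\alpha(1-\alpha)\nu_k^2.
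\]
Since $\|x_\alpha-y\|_f\le2R$, inequality~\eqref{eq:grad} gives $\nabla f(x_\alpha)^T(x_\alpha-y)\le\psi(\alpha)+2R\alpha^2\nu_k^2$. Now add $g(x_\alpha)-g(y)$, use the convexity of $g$, and maximize over $y$.
\end{proof}

\begin{lemma}\label{lem:step}
Under each rule, the line search terminates with $\alpha_k\ge\beta/(4R+\|d^k\|_f)$.
\end{lemma}
\begin{proof}
Let $0<\alpha\le1/(4R+\|d^k\|_f)$. By~\eqref{eq:val} and~\eqref{eq:basic},
\[
D_k(\alpha)\le\alpha^2\nu_k^2\le2\alpha^2\Delta_k\le\tfrac12\Lambda_k(\alpha).
\]
So~\eqref{A} and~\eqref{B} hold, and $x^k+\alpha d^k\in\B$. Since $\alpha(1+2R)\le1$, Lemma~\ref{lem:gap} and~\eqref{eq:I2} give $G(x^k+\alpha d^k)\le(1-\alpha/2)\Gamma_k$ under rule~(C).
\end{proof}

\section{Complexity Analysis}\label{sec:upper}
Our first theorem gives global rates that are valid from the first iteration.

\begin{thm}[Global Complexity]\label{thm:global}
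Under Assumptions~\ref{ass:f} and~\ref{ass:g}, the iterates of Algorithm~1 satisfy, for all $N\ge0$,
\begin{align*}
\text{\rm(i)}\quad&\delta_N\le\delta_0\exp\Big(-\frac{\beta\theta N}{16Re^{2R}}\Big)&&\text{under rule {\rm(A)}},\\
\text{\rm(ii)}\quad&\delta_N\le2\delta_0\exp\Big(-\frac{\beta\theta N}{56R^2}\Big)&&\text{under rule {\rm(B)}},\\
\text{\rm(iii)}\quad&\delta_N\le G(x^N)\le G(x^0)\exp\Big(\frac1{14\theta}-\frac{\beta N}{14R}\Big)&&\text{under rule {\rm(C)}}.
\end{align*}
\end{thm}

Part~(i) is in the spirit of~\cite{KSJ} and is included for comparison. The new bounds are~(ii) and~(iii).

For the local result, let $\kappa>0$ satisfy
\begin{equation}\label{eq:kappa}
\|v\|_f^2\le\kappa\cdot v^T\nabla^2f(x)v\qquad\text{for all }x\in\B,\ v\in\R^n.
\end{equation}
This is not a further assumption. Since $f$ is constant along $\mathcal N$, we may replace $\|v\|_f$ by $\inf_{w\in\mathcal N}\|v+w\|_f$ in Assumption~\ref{ass:f} without increasing $R$. Then $\kappa$ exists by compactness. Strong convexity modulo a fixed null space was used in the local analysis of~\cite{YHRD}. Here we also bound the time needed to reach the local regime, and $\kappa$ enters that bound only through its logarithm.

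\begin{thm}[Onset of Quadratic Convergence]\label{thm:local}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:g} hold, that rule {\rm(C)} is used, and that each $\hat x^{k+1}$ is an arbitrary minimizer of $q_k$. Then there is an index
\[
k_0=O\big(R\log(R(2+\kappa G(x^0)))\big)
\]
such that $8\kappa\delta_{k_0}\le1/4$ and, for all $k\ge k_0$, we have $\alpha_k=1$ and $\delta_{k+1}\le8\kappa\delta_k^2$.
\end{thm}

\begin{coro}\label{cor}
Consider~\eqref{eq:logreg} with $b_i=0$, $\lambda\le1$, and $x^0=0$, and let $\epsilon\in(0,1/2)$. Under rule {\rm(C)}, Algorithm~1 reaches $\delta_N\le\epsilon$ within $O(\lambda^{-1}\log(1/(\lambda\epsilon)))$ iterations. With exact inner solves, it also does so within
\[
O\big(\lambda^{-1}(\lambda^{-1}+\log m)\big)+\log_2\log_2(1/\epsilon)
\]
iterations. Both bounds remain valid if $\|\cdot\|_1$ is replaced by any norm for which the $a_i$ have dual norm at most $1$.
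\end{coro}
\begin{proof}
We have $F_0=\log2$, so we can take $R=1/\lambda$. Since $0\le h'\le h$, we have $|\nabla f(x)^Tv|\le f(x)\|v\|_f$, and therefore $G(x^0)\le2RF_0$. Since $h''(t)\ge e^{-|t|}/4$, we can take $\kappa=4me^R$. Now apply Theorems~\ref{thm:global} and~\ref{thm:local}.
\end{proof}
\noindent The bound $G(x^0)\le2RF_0$ holds for~\eqref{eq:logreg} with any offsets and starting point. This gives the last upper bound in the table of the introduction.

The difficulty in Theorem~\ref{thm:global} is that $\|d^k\|_f$ can be exponentially large in $R$, which makes Lemma~\ref{lem:step} useless for a single iteration. However, a long direction has a large value of $g(\hat x^{k+1})$, and the inner problem accepts this only if the linearization of $f$ decreases by as much. Test~\eqref{B} ensures that the linearization errors of $f$ are summable. Since $f\ge0$, long directions must be rare, and so $\sum_{k<N}\alpha_k$ grows at least like $N/R$. Each unit of this sum reduces the error by a factor $1-\Omega(1/R)$ under~(B), and reduces $\Gamma_k$ by a constant factor under~(C).

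\subsection{Technical Lemmas}
\begin{lemma}\label{lem:avg}
Under rule {\rm(B)} or {\rm(C)}, the sum $T_N=\sum_{k<N}\alpha_k$ satisfies
\[
T_N\ge\frac{\beta N}{7R}-\frac1{7\theta}.
\]
\end{lemma}
\begin{proof}
Test~\eqref{B} gives $D_k(\alpha_k)\le\frac{1-\theta}\theta(F(x^k)-F(x^{k+1}))$. Hence $\sum_kD_k(\alpha_k)\le\frac{1-\theta}\theta F_0$. Since $\Delta_k\ge0$,
\[
\alpha_k\big(g(\hat x^{k+1})-g(x^k)\big)\le-\alpha_k\nabla f(x^k)^Td^k=f(x^k)-f(x^{k+1})+D_k(\alpha_k).
\]
Summing and using $g(x^k)\le F_0$, $f(x^0)\le F_0$, and $f\ge0$, we get
\[
\sum_{k<N}\alpha_kg(\hat x^{k+1})\le F_0(T_N+1/\theta).
\]
By~\eqref{eq:coercive}, $\|d^k\|_f\le2R+Rg(\hat x^{k+1})/F_0$. Lemma~\ref{lem:step} now gives
\[
\beta N\le\sum_{k<N}\alpha_k(4R+\|d^k\|_f)\le R(7T_N+1/\theta).\qedhere
\]
\end{proof}

The next estimate adapts the trust region argument of~\cite{KSJ}.
\begin{lemma}\label{lem:model}
Condition~\eqref{eq:I1} implies $\Delta_k\ge\delta_k/(8R)$.
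\end{lemma}
\begin{proof}
Let $v=(x^*-x^k)/(2R)$. Then $\|v\|_f\le1$ and $x^k+v/2\in\B$. By convexity and~\eqref{eq:val},
\[
q_k(x^k+\tfrac v2)-q_k(x^k)\le\tfrac12\big(\ell_k(x^k+v)+\tfrac14v^TH_kv-F(x^k)\big)\le\tfrac12\big(F(x^k+v)-F(x^k)\big)\le-\frac{\delta_k}{4R}.
\]
The claim follows because $\Delta_k\ge q_k(x^k)-q_k(\hat x^{k+1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
Under rules (A) and (B), Lemma~\ref{lem:model} gives $\delta_{k+1}\le(1-\theta\alpha_k/(8R))\delta_k$. Thus $\delta_N\le\delta_0\exp(-\theta T_N/(8R))$, and~(ii) follows from Lemma~\ref{lem:avg}. Under rule~(C), we have $G(x^N)\le\Gamma_N\le G(x^0)e^{-T_N/2}$, and~(iii) follows from the same lemma.

For~(i), it suffices to show that $\alpha_k\ge\beta e^{-2R}/2$ when $\delta_k>0$. Suppose that $\alpha_k<1$. By continuity, \eqref{A} holds with equality at some $\alpha\in[\alpha_k,\alpha_k/\beta)$. Then $x^k+\alpha d^k\in\B$, so $\|\alpha d^k\|_f\le2R$. By Fact~\ref{fact} and~\eqref{eq:basic},
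\[
(1-\theta)\alpha\Delta_k\le D_k(\alpha)\le\tfrac12e^{2R}\alpha^2\nu_k^2\le e^{2R}\alpha^2\Delta_k.
\]
Since $\Delta_k>0$, we obtain $\alpha\ge e^{-2R}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
By Theorem~\ref{thm:global}(iii), after $O(R\log(2+\kappa G(x^0)))$ iterations we have
\[
\kappa\delta_k\le\min\big\{\tfrac1{32},\ \tfrac14\log^2(2-2\theta)\big\}.
\]
Consider any such $k$. For $\alpha=1/\max\{1,\|d^k\|_f\}$, Lemma~\ref{lem:inner} and~\eqref{eq:val} give
\[
\delta_k\ge\alpha\nu_k^2-\tfrac34\alpha^2\nu_k^2\ge\alpha\nu_k^2/4.
\]
If $\|d^k\|_f>1$, this and~\eqref{eq:kappa} would give $\kappa\delta_k>1/4$. Hence $\alpha=1$, and
\[
\nu_k^2\le4\delta_k,\qquad\|d^k\|_f\le2\sqrt{\kappa\delta_k}\le\log(2-2\theta).
\]
It follows from Fact~\ref{fact} that $D_k(1)\le(1-\theta)\nu_k^2\le(1-\theta)\Delta_k$. So the unit step passes~\eqref{B}, and $\hat x^{k+1}\in\B$.

The vector $\nabla f(\hat x^{k+1})-\nabla f_k(\hat x^{k+1})$ belongs to $\partial F(\hat x^{k+1})$. With $w=x^*-\hat x^{k+1}$, inequalities~\eqref{eq:grad} and~\eqref{eq:kappa} give $F^*\ge F(\hat x^{k+1})-\nu_k^2\|w\|_f+\|w\|_f^2/(2\kappa)$. Therefore
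\begin{equation}\label{eq:quad}
F(\hat x^{k+1})-F^*\le\kappa\nu_k^4/2\le8\kappa\delta_k^2\le\delta_k/4.
\end{equation}
By convexity, $\delta_{k+1}\le(1-3\alpha_k/4)\delta_k$, and so
\[
\delta_{k+1}/\Gamma_{k+1}\le(1-\alpha_k/4)\,\delta_k/\Gamma_k.
\]
(If $\Gamma_0=0$, then $x^0$ is optimal and this step is not needed.) We have $\delta_k\le\Gamma_k$, and $\alpha_k\ge\beta/(5R)$ by Lemma~\ref{lem:step}. After $O(R\log(2R))$ further iterations, the inequality $16R\delta_k\le\Gamma_k$ therefore holds permanently. From then on, Lemmas~\ref{lem:inner} and~\ref{lem:gap} give
\[
G(\hat x^{k+1})\le2R\nu_k^2\le8R\delta_k\le\Gamma_k/2.
\]
Hence $\alpha_k=1$, and~\eqref{eq:quad} completes the proof. \qed

\section{Lower Bounds for $\ell_1$-Regularized Logistic Regression}\label{sec:lower}
We now show that the dependence on $R$ in each part of Theorem~\ref{thm:global} is essentially sharp. Call $\{x^k\}$ an \emph{SQA sequence} if, for every $k$, there are $\mu_k\ge0$ and a minimizer $\hat x^{k+1}$ of $q_k+\frac{\mu_k}2\|\cdot-x^k\|^2$ such that
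\[
x^{k+1}\in{\rm conv}\{x^0,\hat x^1,\ldots,\hat x^{k+1}\},\qquad F(x^{k+1})\le F(x^0).
\]
These choices may be made with full knowledge of the instance. With exact inner solves, Algorithm~1 generates an SQA sequence, and so does \textsf{IRPN} for all values of its parameters.

\begin{thm}[Lower Bounds]\label{thm:lower}
Fix $\beta\in(0,1)$ and $\theta\in(0,1/2)$. In each case below, there are instances of~\eqref{eq:logreg} and starting points, with $R=F(x^0)/\lambda$ arbitrarily large and $m$ polynomial in $R$, such that $\delta_k\ge F(x^0)/7$ for all $k\le N$.
\begin{enumerate}
\item[\rm(i)] For rule {\rm(A)} with exact inner solves, $N=e^{R/25}$. Here $n=2$ and there are no offsets.
\item[\rm(ii)] For rule {\rm(B)} with exact inner solves, $N=\Omega(R^2/\log^4R)$. Here $n\le R$.
\item[\rm(iii)] For all SQA sequences starting at $x^0=0$, $N=\Omega(R/\log R)$. Here $n=e^{O(R)}$. For sequences with $\mu_k\equiv0$, it suffices to take $n\le R$.
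\end{enumerate}
\end{thm}

We describe the instances in the weighted form
\[
F(x)=\sum_i\omega_ih(a_i^Tx+b_i)+\|x\|_1,\qquad\|a_i\|_\infty\le1,
\]
and call $a_i^Tx+b_i$ the \emph{margin} of term $i$. The weights have rational ratios. Repeating samples and dividing by $\sum_i\omega_i$ gives the form~\eqref{eq:logreg} without changing the iterates. In the weighted form, $R$ is simply $F(x^0)$.

In all three instances the total weight is $O(R)$. By adding constant terms of total weight $\Theta(R)$, one can therefore also read Theorem~\ref{thm:lower} with $R=\Theta(1/\lambda)$ and a constant absolute accuracy. Below, $o(\cdot)$ refers to the limit $R\to\infty$ and is uniform in the iteration counter.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}
One coordinate will jump back and forth across the kink of the $\ell_1$-norm, while a second supplies the small decrease that~\eqref{A} demands.

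Let $\alpha$ be a small power of $\beta$. Set $s=\lceil5\log(1/\alpha)\rceil$ and $L=s(2-\alpha)/\alpha$, and let $\tau>0$ solve $\tau(1+\tau)=2/L$. Then $\tau=(1+o(1))\alpha/s$ and $e^{-s}=O(\tau^4)$. Define
\begin{gather*}
F(u,z)=4s(1+\tau)h(-u)+\phi(z)+|u|+|z|,\\
\phi(z)=(1+\tau)\big(h(z)+h(-z)+h(\tau z)+h(-\tau z)\big),
\end{gather*}
and start at $(0,s)$. Thus $R=(2+4\log2+o(1))s$. We show by induction that, for $k\le1/(s\alpha)$,
\begin{equation}\label{eq:cycle}
0\le u^k\le3k\alpha,\qquad z^k=(-1)^ks+O(k\alpha^2s).
\end{equation}
In this range, \eqref{eq:cycle} gives $u^k=o(1)$ and $|z^k|=s+O(\alpha)$. By symmetry, assume that $z=z^k>0$.

The inner problem is separable and strictly convex. With $c=(1+\tau)\tau^2/2=\tau/L$, we have
\[
\phi'(z)=1+\tau+cz+O(\tau^4s^3),\qquad\phi''(z)=c\,(1+O(\tau^2s^2)).
\]
The equation $\phi'(z)+\phi''(z)(\hat z-z)=1$ has the negative solution $\hat z=-L+O(\alpha s)$, which is therefore the $z$-coordinate of the inner solution. Its contribution to $\Delta_k$ is $\phi'(z)(z+|\hat z|)+z-|\hat z|=2s+O(1)$. In the other coordinate, $\hat u-u^k=2+o(1)$, and the contribution to $\Delta_k$ is $(4+o(1))s$.

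Since $(1-\alpha)s-\alpha L=-s$, the step size $\alpha$ preserves~\eqref{eq:cycle}. It changes the even, $3$-Lipschitz function $\phi+|\cdot|$ by $O(\alpha)$, and it lowers the rest of $F$ by $(4+o(1))s\alpha$. As $\Delta_k=(6+o(1))s$ and $6\theta<4$, it passes~\eqref{A}.

A step size $\alpha'\in[\alpha/\beta,1]$ increases $|z|$, and hence $\phi(z)+|z|$, by at least $2s(1-\beta)\alpha'/\alpha-o(1)$. It lowers the rest of $F$ by at most $5s\alpha'$, so it is rejected. Hence $\alpha_k=\alpha$, and the induction is complete.

Setting $z=0$ shows that $\delta_k\ge2s-O(1)\ge R/7$. Finally, $1/(s\alpha)=e^{(1/5-o(1))s}\ge e^{R/25}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}
The proof of Theorem~\ref{thm:global}(ii) loses one factor of $R$ in Lemma~\ref{lem:avg} and another in Lemma~\ref{lem:model}. We make both losses occur together. A coordinate $u$ must travel a distance of order $R$, but the curvature of one term limits its Newton step to $O(\log R)$. Each full step releases that term and engages a new one. Between two full steps, a zigzag in two other coordinates forces nearly $R$ short steps.

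\medskip\noindent\emph{The instance.} Let $\alpha$ be a small power of $\beta$, and set
\begin{gather*}
s=\Big\lceil\frac{40\log(1/\alpha)}{1-\beta}\Big\rceil,\qquad L=\frac{2s}\alpha,\qquad\omega=\frac1{\lceil\alpha^{-4}\rceil},\qquad U=4s+2,\\
K=\Big\lfloor\frac L{4U}\Big\rfloor,\qquad J=\Big\lfloor\frac1{100s^2\alpha}\Big\rfloor,\qquad V_j=L\big(1-(1-\alpha)^j\big).
\end{gather*}
The variables are $u,v_+,v_-,z_0,\ldots,z_K$. With $w=v_+-v_-+s$, the terms are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcl}
\hline
Term & Weight & Margin\\
\hline
drive & $2$ & $L-u$\\
mass & $2$ & $t:=L-v_+-v_--\sum_iz_i$\\
brake $l$, $0\le l\le K$ & $1/s$ & $lU-u-\sum_{i<l}z_i$\\
two walls & $1$ & $\pm w-s/\beta$\\
two steering terms & $\omega$ & $\pm w$\\
timer & $4\omega$ & $(V_{J-1}+V_J)/2-v_+-v_-$\\
pointer $l$, $0\le l<K$ & $2\omega$ & $z_l-z_{l+1}-L/2$\\
\hline
\end{tabular}
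\end{center}
Start with $z_0=L$ and all other coordinates zero, so that $R=3L+O(1)$. We claim that at iteration $k=l(J+1)+j$, where $0\le l<K$ and $0\le j\le J$, the following hold.
\begin{enumerate}
\item[(a)] All coordinates are non-negative, $z_i=0$ for $i\ne l$, and $|t|\le20\omega$.
\item[(b)] $|v_++v_--V_j|\le20\omega$ and $|w-(-1)^js|\le3s\alpha j$.
\item[(c)] $y:=u-lU$ satisfies $|y|\le1/(20s)+5s\alpha j$.
\end{enumerate}
These hold for $k=0$. Assume them at iteration $k$. They imply $z_l=(1-o(1))L$, $w=(-1)^js+o(1)$, and $|y|\le1/(10s)$.

\medskip\noindent\emph{The inner solution.} Call a term \emph{saturated} if its margin has absolute value at least $(1-\beta)s/2$. For such a term, $h''\le\alpha^{20}$ and $h'$ is within $\alpha^{20}$ of $0$ or $1$. All terms except the mass and brake $l$ are saturated. For the timer, this uses $V_J-V_{J-1}=(2-o(1))s$. The positive margins among them belong to the drive, pointer $l$, one steering term, and, if $j<J$, the timer.

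The total weight is $O(L)$, and $L^3\alpha^{20}=o(\omega)$. Hence, at points within $\ell_1$-distance $O(L)$ of $x^k$, the saturated terms contribute a constant vector to $\nabla f_k$, up to an error $o(\omega)$ in each coordinate. This vector has entry $-2$ in the coordinate $u$ and entry $-\pi_\xi$ in every other coordinate $\xi$, where
\[
\pi_{z_{l+1}}=2\omega,\qquad\pi_{z_l}=-2\omega,\qquad\pi_{v_\pm}=4\omega\cdot\mathbf 1_{\{j<J\}}\mp(-1)^j\omega,
\]
and the remaining $\pi_\xi$ vanish. Let $\zeta$ be the coordinate with the largest $\pi_\xi$. It is $v_-$ for even $j<J$, $v_+$ for odd $j<J$, and $z_{l+1}$ for $j=J$. In each case, $\omega\le\pi_\zeta-\pi_\xi\le7\omega$ for all $\xi\ne u,\zeta$.

Let $\hat x$ be the vector supported on $\{u,\zeta\}$ at which both corresponding partial derivatives of $f_k$ equal $-1$. It solves a linear system whose matrix is ${\rm diag}(h''(y)/s,\,2h''(t))+o(\omega)$ and whose solution is $O(L)$. If $\hat t$ denotes the mass margin at $\hat x$, the two equations read
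\begin{align*}
-\tfrac1s\big(h'(-y)-h''(y)(\hat u-u)\big)&=1+o(\omega),\\
-2\big(h'(t)+h''(t)(\hat t-t)\big)&=-1+\pi_\zeta+o(\omega).
\end{align*}
Using $1/h''(y)=2+2\cosh y$, we obtain
\begin{equation}\label{eq:target}
\hat u-u=2s(1+\cosh y)+1+e^{-y}+o(s\omega),\qquad\hat t=-2\pi_\zeta+o(\omega),\qquad\hat x_\zeta=L-\hat t.
\end{equation}
Both $\hat u$ and $\hat x_\zeta$ are positive. In any other coordinate $\xi$, the partial derivative of $f_k$ at $\hat x$ is $-1+\pi_\zeta-\pi_\xi+o(\omega)$, except that brake $l$ adds $1$ when $\xi=z_i$ with $i<l$. All these numbers lie in $(-1,1)$, so $\hat x$ minimizes $q_k$. It is the only minimizer: $\nabla f_k$ is constant on the set of minimizers, which forces the support, and the $2\times2$ system is non-singular.

\medskip\noindent\emph{The step size.} Since $x^k$ and $\hat x$ are non-negative, $\Lambda_k(\alpha')=\alpha'\Delta_k$ for $\alpha'\in[0,1]$. Moreover,
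\[
\Delta_k=\big(1+h'(-y)/s\big)(\hat u-u)+O(\omega L)=4s+O(1).
\]
A term whose margin changes by $\eta$ contributes to $D_k$ at most its weight times $\min\{|\eta|,\eta^2/8\}$.

Suppose first that $j<J$. A step size $\alpha'\ge\alpha/\beta$ raises the margin of one wall from a saturated negative value to at least
\[
\alpha'L-s-s/\beta-o(1)\ge(1-\beta)\alpha'L/2-o(1).
\]
Thus $D_k(\alpha')>\alpha'\Delta_k$, and $\alpha'$ is rejected. Along the step of size $\alpha$, the drive, the walls, and the brakes other than $l$ stay saturated, and they contribute $o(\alpha)$ to $D_k(\alpha)$. Brake $l$ contributes $O(\alpha^2s)$, and the remaining terms contribute $O(\omega L^2\alpha)$. So $D_k(\alpha)=o(\alpha)$, and $\alpha_k=\alpha$. By~\eqref{eq:target} and $\alpha L=2s$, properties (a)--(c) then hold with $j+1$ in place of $j$.

Now suppose that $j=J$, and consider the unit step. Brake $l$ contributes at most $5$ to $D_k(1)$. The margin of brake $l+1$ rises to $o(1)$, so it contributes at most $1/s$. The drive, the walls, and the other brakes stay saturated, and the remaining terms contribute $O(\omega L^2)$. Hence $D_k(1)=O(1)$ and $\alpha_k=1$. At the new iterate, $v_+=v_-=z_l=0$, and the new value of $y$ is
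\[
\hat u-(l+1)U=2s(\cosh y-1)+(e^{-y}-1+y)+o(s\omega).
\]
This is at most $1/(20s)$ in absolute value. So (a)--(c) hold for $(l+1,0)$, and the claim is proved.

At each of these iterates, $u\le L/4+1$. Increasing $u$ by $L/2$ lowers the drive term by $L-o(1)$, raises $\|x\|_1$ by $L/2$, and raises no other term. Thus $\delta_k\ge L/2-o(1)\ge R/7$ for all $k<K(J+1)$. Finally, $KJ=\Theta(L^2/s^4)=\Theta(R^2/\log^4R)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}
As in the sparsity lower bound for the Frank--Wolfe method~\cite{Jaggi}, each inner problem will activate only one new feature. To defeat Hessian regularization, we duplicate the features with rapidly decreasing multiplicities.

Let $K$ be large and $s=\lceil10\log K\rceil$. Split the coordinates into groups $I_1,\ldots,I_K$ of sizes $M_j=K^{4(K-j)}$. Put $z_j=\sum_{i\in I_j}x_i$, $Z=\sum_jz_j$, and $c_j=\frac32-\frac j{10K}$. Define
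\[
F(x)=\sum_{j=1}^Kc_jh(s-z_j)+Kh\Big(\frac Z{Ks}\Big)+\|x\|_1.
\]
Then $R=F(0)=(1.45+o(1))Ks$. Taking $x\ge0$ with all $z_j=s$ gives $F^*\le(1+o(1))Ks$. With $\hat x^0:=0$, we prove by induction that
\begin{equation}\label{eq:chain}
\|\hat x^k_{I_j}\|_1\le k/K\qquad\text{for all }j>k.
\end{equation}
By convexity, the same bound then holds for $x^k$. For $k\le K/10$, it gives $F(x^k)\ge1.4\cdot0.9K(s-1)$, and hence $\delta_k\ge R/7$. Since $R=\Theta(K\log K)$, this will prove the result.

Assume~\eqref{eq:chain} up to index $k$. Write $x=x^k$, $\hat x=\hat x^{k+1}$, $\mu=\mu_k$, and $d=\hat x-x$. Let $P_j=\sum_{i\in I_j}d_i$ and $P=\sum_jP_j$. Since $\|x\|_1\le R$, the function $Z\mapsto Kh(Z/(Ks))$ has first derivative $b\in[0,1/s]$ and second derivative $\chi=\Theta(1/(Ks^2))$ at $x$. Every partial derivative of $f$ lies within $5/6$ of $-2/3$. Also, $\|\hat x\|_1-\|x\|_1\ge\|d\|_1-2R$. So $q_k(\hat x)\le q_k(x)$ implies
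\[
\tfrac12\chi P^2+\tfrac16\|d\|_1\le\tfrac23P+2R.
\]
Since $\chi R=o(1)$, we obtain $\chi P\le\frac43+o(1)$ and $\|d\|_1=O(Ks^2)$.

Let $\gamma_j$ be the common value of the entries of $\nabla f_k(\hat x)$ on $I_j$. For $j>k$ we have $|z_j|\le1$, and so
\[
\gamma_j=b+\chi P-c_jh'(s-z_j)+c_jh''(s-z_j)P_j=b+\chi P-c_j+o(1/K).
\]
Hence $\gamma_{k+1}<\gamma_j<1$ for all $j>k+1$. The optimality conditions are $-(\gamma_j+\mu d_i)\in\partial|\hat x_i|$ for $i\in I_j$. Averaging them over $I_{k+1}$ gives $\gamma_{k+1}\ge-1-\mu\|d\|_1/M_{k+1}$.

Now let $i\in I_j$ with $j>k+1$. If $\hat x_i>0$, then $\mu d_i=-1-\gamma_j<\mu\|d\|_1/M_{k+1}$. If $\hat x_i<0$, then $\mu d_i=1-\gamma_j>0$. For $\mu=0$, both cases are impossible, so $\hat x_{I_j}=0$ whatever the group sizes are, and we may take $M_j=1$ if all $\mu_k$ vanish. For $\mu>0$, we get $|\hat x_i|\le|x_i|+\|d\|_1/M_{k+1}$. Summing over $I_j$ yields
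\[
\|\hat x_{I_j}\|_1\le k/K+O(Ks^2)\cdot K^{-4}\le(k+1)/K.
\]
This proves~\eqref{eq:chain}. \qed

\section{Conclusions}\label{sec:concl}
For quasi-self-concordant losses with a coercive regularizer, the proximal Newton method converges globally at a linear rate that is polynomial in the single parameter $R$. It needs no error bound, Hessian regularization, or trust region to do so, but it does need the right line search. On $\ell_1$-regularized logistic regression, the classical test has an exponential worst case. Up to logarithmic factors, the test used by \textsf{IRPN} has a quadratic worst case, and the gap test has a linear one, which is optimal among SQA sequences.

Several questions remain. Our upper bounds require $g$ to be coercive, so they do not cover unpenalized coordinates such as a free intercept. They count inner problems and not the work spent on them. Finally, the lower bound for $\mu_k>0$ uses exponentially many features, and we do not know whether Hessian regularization improves the worst case of SQA sequences when $n$ is polynomial in $R$.

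\end{document}
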